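\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, mathrsfs, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cond}{Condition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{{\sf N}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\event}{\mathscr{E}}

\title{A short proof of adaptive Gibbs posterior concentration for a L\'evy density under discrete sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The jumps of a L\'evy process are governed by its L\'evy density, for which discrete observations rarely supply a usable likelihood. Wang and Martin (2021) proposed a Gibbs posterior for this density, and their main theorem says that it concentrates at nearly the minimax rate without knowledge of the smoothness. Here we give a short proof, based on one fourth-moment bound and one expansion of the loss that covers all model sizes at once. The proof also removes the restriction on the learning rate, lowers the logarithmic factor in the rate, allows less frequent sampling, and shows that the posterior does not overfit. Some assumptions used in the original proof are missing from the original statement. We make them explicit and show by examples that the statement fails without them.
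\end{abstract}

\section{Introduction}
\label{S:intro}

L\'evy processes are standard models for prices and other quantities that move both continuously and by jumps. How often jumps of a given size occur is described by the {\em L\'evy density}, $\psi^\star$. Inference on $\psi^\star$ is difficult because the path is recorded only on a grid, so the jumps are not seen, and because the increments seldom have a tractable density. A {\em Gibbs posterior} \citep{zhang2006, bissiri2016} needs only a loss function, and \citet{wang2021} constructed one for $\psi^\star$ from a quadratic loss and a trigonometric series with a random number $K$ of terms. Their main result, Theorem~3, gives the $L_2$ concentration rate
\begin{equation}
\label{eq:old.rate}
r_n = (\log t_n)^{1/2} \, t_n^{-\alpha/(2\alpha+1)},
\end{equation}
where $t_n$ is the time horizon and $\alpha$ is the unknown smoothness.

Their proof separates small, moderate, and large values of $K$. Each range has its own high-probability event, its own bound on a factor comparing two models, and its own bound on the posterior numerator. For large $K$, Bernstein's inequality bounds the noise by a multiple of $K \log K$. The prior's penalty has the same order, so the constants must be compared, and this forces the learning rate below a threshold depending on $\psi^\star$.

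The present paper starts from the observation that fourth moments and the Cauchy--Schwarz inequality bound the noise by $K (\log t_n)^{3/4}$, for all $K$ simultaneously. From the oracle dimension upward, this is of smaller order than the penalty. There are then no constants to compare, and a single inequality handles the posterior's numerator and denominator for every $K$. The same inequality contains the no-overfitting result, Theorem~4, of \citet{wang2021}. None of their lemmas is used.

Section~\ref{S:background} describes the model and earlier work, and Section~\ref{S:gibbs} recalls the Gibbs posterior. Section~\ref{S:theory} states the theorem and compares its hypotheses with the original ones, which need some care. A few remarks follow in Section~\ref{S:discuss}. The complete proof is in Appendices~\ref{S:proof} and \ref{S:lemmas}. Appendix~\ref{S:examples}, which the proof does not use, contains the counterexamples.

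\section{Background}
\label{S:background}

\subsection{Model}
\label{SS:model}

Let $X$ be a real-valued L\'evy process with arbitrary drift, Gaussian variance $\sigma^2 \geq 0$, and L\'evy measure $\Psi(dx) = \psi^\star(x) \, dx$, so that $\int \min(x^2,1) \, \Psi(dx) < \infty$. The data are the increments
\[ Y_i = X(i\Delta) - X((i-1)\Delta), \quad i=1,\ldots,n, \]
which are independent copies of $Y = X(\Delta)$. As $n \to \infty$, the spacing $\Delta = \Delta_n$ vanishes and the horizon $t_n = n\Delta$ diverges. The target is the restriction of $\psi^\star$ to an interval $D=[a,b]$ not containing the origin. We write $\|\cdot\|$ and $\langle \cdot, \cdot \rangle$ for the norm and inner product of $L_2(D)$.

\subsection{Existing approaches}
\label{SS:old}

Projection estimators of $\psi^\star$ were studied by \citet{figueroa2009}, and adaptive versions by \citet{ueltzhofer2011}. Their analysis requires a comparison of the law of $Y$ with $\Delta \Psi$. For this, \citet{wang2021} rely on Proposition~2.1 of \citet{figueroa2011}. It states, for $a>0$, that if $\psi^\star$ is Lipschitz on an open set containing $D$ and bounded outside every neighborhood of the origin, then $\Delta^{-1}\prob(Y \geq y) - \Psi([y,\infty)) = O(\Delta)$ uniformly in $y \in D$. Applied on a slightly larger window, and to $-X$ if $b<0$, this gives the small-time bound
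\begin{equation}
\label{eq:smalltime}
\sup_{\text{intervals } I \subseteq D} \bigl| \Delta^{-1} \prob(Y \in I) - \Psi(I) \bigr| = O(\Delta).
\end{equation}
Our proof can use \eqref{eq:smalltime}, but we also give a route that does without it. That route uses the standard separation of large and small jumps, as in \citet{ruschendorf2002} and \citet{figueroa2011}.

We know of no proof of the adaptive Gibbs posterior theorem besides the original, but several of our ingredients are familiar. Absorbing the cross term of a quadratic loss into a penalty is the basic step in model selection \citep{birge1997}, and \citet{baraud2000} showed in regression that polynomial moments can suffice for it. The prior-mass bound on a posterior denominator is classical \citep{ghosal2000}, and exponential inequalities for Gibbs posteriors appear in \citet{zhang2006}. The closest posterior arguments are those of \citet{gao2020} and \citet{belitser2019}, who pair a Gaussian working likelihood with a complexity penalty. They assume, respectively, sub-Gaussian noise and exponential moments for the squared norm of the projected noise, whereas the noise here has Poisson-type tails. General theories of Gibbs posterior concentration are given by \citet{syring2020} and \citet{mildner2026}; we do not use them.

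\section{Gibbs posterior distribution}
\label{S:gibbs}

The construction is that of \citet{wang2021}. On $D$, put $f_1 \equiv (b-a)^{-1/2}$ and
\[ f_{2\ell}(x) = B \cos \frac{2\pi \ell (x-a)}{b-a}, \quad f_{2\ell+1}(x) = B \sin \frac{2\pi \ell (x-a)}{b-a}, \quad \ell \geq 1, \]
where $B = \{2/(b-a)\}^{1/2}$, and let each $f_k$ vanish off $D$. These functions are bounded by $B$ and form an orthonormal basis of $L_2(D)$. Let $\S_K$ be the span of $f_1,\ldots,f_K$, let $\theta_k^\star = \langle \psi^\star, f_k \rangle$, and let $\psi_K^\perp = \sum_{k \leq K} \theta_k^\star f_k$. With $T = \lceil t_n \rceil$, define
\[ \hat\theta_k = \frac{1}{t_n} \sum_{i=1}^n f_k(Y_i), \qquad \hat\psi = \sum_{k=1}^T \hat\theta_k f_k. \]
The empirical risk of $\psi = \sum_{k \leq K} \theta_k f_k$, for $K \leq T$, is
\[ R_n(\psi) = \sum_{k=1}^K (\theta_k^2 - 2 \theta_k \hat\theta_k) = \|\psi\|^2 - 2 \langle \psi, \hat\psi \rangle. \]
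The last expression does not involve $K$, so one risk function serves all the models.

The prior gives $K \in \{1,\ldots,T\}$ a mass proportional to $e^{-\beta K \log K}$, where $\beta>0$, and then draws $\psi$ from a probability measure $\tilde\Pi_K$ on $\S_K$. For a fixed learning rate $\omega > 0$, the Gibbs posterior of the pair $(K,\psi)$ is
\begin{equation}
\label{eq:gibbs}
\Pi_n(K, d\psi) \propto e^{-\beta K \log K - \omega t_n R_n(\psi)} \, \tilde\Pi_K(d\psi), \quad K=1,\ldots,T.
\end{equation}

\section{Gibbs posterior concentration rates}
\label{S:theory}

\subsection{Setup and objectives}
\label{SS:setup}

Theorem~3 of \citet{wang2021} asserts that, for $r_n$ in \eqref{eq:old.rate} and every $M_n \to \infty$,
\begin{equation}
\label{eq:goal}
\E \, \Pi_n(\|\psi - \psi^\star\| > M_n r_n) \to 0.
\end{equation}
Its hypotheses, their Condition~3, are as follows: $\psi^\star$ is bounded on $D$ and lies in the Besov class $\mathcal{B}_\infty^\alpha(L_p(D))$ for some $p \geq 2$; $n\Delta^{5/3} = O(1)$; under $\tilde\Pi_K$ the coefficients $\theta_k$ are independent, with densities positive near $\theta_k^\star$; and $\beta > 2\omega \sup_D \psi^\star$. Their proof uses four further inputs:
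\begin{itemize}
\item[(i)] the approximation bound $\|\psi_K^\perp - \psi^\star\| \lesssim K^{-\alpha}$, their equation~(6);
\item[(ii)] a lower bound on the prior densities that is uniform in $k$ and $K$, in their Lemma~2;
\item[(iii)] the small-time bound \eqref{eq:smalltime}, in their Lemmas~1 and 4;
\item[(iv)] the inequality $\alpha > \frac12$, in their Lemma~2.
\end{itemize}
These do not follow from the printed hypotheses, and Appendix~\ref{S:examples} shows that \eqref{eq:goal} is false under the printed hypotheses alone. We therefore understand the theorem to include (i)--(iii), and our objective is to prove it under assumptions that are no stronger. We will not need (iv), and (iii) can be traded for boundedness of $\psi^\star$ near $D$ whenever $\alpha \geq \frac16$.

Input (i) amounts to reading the Besov condition periodically. Let $g$ be the periodic extension of $\psi^\star$ from $[a,b)$, and let $\delta_h^r g$ be its $r$th difference with step $h$. Jackson's theorem \citep[Chapter~7]{devore1993} bounds the $L_2$ distance from $g$ to the trigonometric polynomials of degree $N$ by a constant times $\sup_{0 < h \leq 1/N} \|\delta_h^r g\|$. So (i) holds if $\|\delta_h^r g\|_{L_p(D)} \lesssim h^\alpha$ with $r = \lfloor \alpha \rfloor + 1$ and $p \geq 2$.

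\subsection{Adaptation with a prior distribution for $K$}
\label{SS:main}

Our rate and the corresponding oracle dimension are
\[ \eps_n = \Bigl( \frac{\log t_n}{t_n} \Bigr)^{\alpha/(2\alpha+1)} \quad \text{and} \quad m_n = \Bigl\lceil \Bigl( \frac{t_n}{\log t_n} \Bigr)^{1/(2\alpha+1)} \Bigr\rceil. \]
This is the usual rate for sieve priors when a likelihood is available \citep{arbel2013}.

\begin{cond}
\label{cond:main}
\mbox{}
\begin{enumerate}
\item $\psi^\star \in L_2(D)$, and $\|\psi_K^\perp - \psi^\star\| \lesssim K^{-\alpha}$ for some unknown $\alpha > 0$.
\item For some constant $A$ and all large $K$,
\[ \tilde\Pi_K(\|\psi - \psi_K^\perp\| \leq K^{-\alpha}) \geq e^{-A K \log K}. \]
\item At least one of the following holds:
\begin{enumerate}
\item the small-time bound \eqref{eq:smalltime} is satisfied and $n\Delta^{5/3} = O(1)$;
\item $\psi^\star$ is bounded on a neighborhood of $D$ and $\Delta \lesssim t_n^{-\max\{1, \, 2/(2\alpha+1)\}}$.
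\end{enumerate}
\end{enumerate}
\end{cond}

\begin{thm}
\label{thm:main}
Under Condition~\ref{cond:main}, for every $\beta > 0$ and $\omega > 0$ there is a constant $M$ such that
\[ \E \, \Pi_n\bigl( \|\psi - \psi^\star\| > M \eps_n \ \text{ or } \ K > M m_n \bigr) \to 0, \quad n \to \infty. \]
\end{thm}

This contains Theorem~3 of \citet{wang2021}. Part~1 of the condition is (i), and part~3(a) is (iii) together with their sampling assumption. For part~2, suppose as in (ii) that the $\theta_k$ are independent, with densities at least $c>0$ within a fixed distance of $\theta_k^\star$. The ball in part~2 contains the cube $\max_{k \leq K} |\theta_k - \theta_k^\star| \leq K^{-\alpha - 1/2}$, whose mass is at least $(2cK^{-\alpha-1/2})^K$ for large $K$, so part~2 holds. Since $|\theta_k^\star| \leq \|\psi^\star\|$, this covers iid coefficients with any continuous positive density. Finally, $\eps_n = o(r_n)$, so \eqref{eq:goal} follows.

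The bound on $K$ contains their Theorem~4. Indeed, $m_n = o(t_n^{1/(2\alpha+1)})$, so the event $K > \tau t_n^{1/(2\alpha+1)}$ has vanishing expected posterior probability for every $\tau > 0$, again with no relation between $\beta$ and $\omega$.

Part~3(b) asks for no Lipschitz continuity and no small-time bound. The original sampling assumption is equivalent to $\Delta \lesssim t_n^{-3/2}$, which suffices for 3(b) when $\alpha \geq \frac16$; Appendix~\ref{S:examples} shows that this threshold is sharp. When $\alpha \geq \frac12$, the requirement on $\Delta$ is only $n\Delta^2 = O(1)$. \citet{wang2021} asked whether it was their proof or their basis that prevented them from using this weaker requirement. Theorem~\ref{thm:main} shows that the basis is no obstacle.

\section{Discussion}
\label{S:discuss}

The proof is short because the models are nested, so that a single weighted sum controls the noise in all of them, and because the penalty $K \log K$ grows faster than the dimension. Neither independence nor upper bounds are needed for the prior on the coefficients.

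For practice, the theorem means that $\sup_D \psi^\star$ need not be estimated in order to choose a learning rate that attains the concentration rate. This is an asymptotic statement, and the sample size at which our bounds take effect grows quickly with $\omega/\beta$. It says nothing about the coverage of credible sets, for which the choice of $\omega$ still matters.

\appendix

\section{Proof of the theorem}
\label{S:proof}

Write $t$, $m$, $\eps$ for $t_n$, $m_n$, $\eps_n$, and take $n$ large. Constants may depend on the law of $X$, the prior, $D$, $\alpha$, $\omega$, and the constants in Condition~\ref{cond:main}, but not on $n$, $k$, $K$, $\psi$, or the data. From the definitions,
\begin{equation}
\label{eq:scales}
m \leq T, \qquad m^{-\alpha} \leq \eps, \qquad \log m \asymp \log t, \qquad m \log m \asymp t\eps^2 \to \infty.
\end{equation}
We need two lemmas, proved in Appendix~\ref{S:lemmas}. The first concerns the bias caused by discrete sampling.

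\begin{lem}
\label{lem:bias}
Under Condition~\ref{cond:main}, there is a nonrandom $\bar\psi = \bar\psi_n \in L_2(D)$ with
\[ \|\bar\psi - \psi^\star\| \lesssim \eps \quad \text{and} \quad \max_{k \leq T} |\E \hat\theta_k - \langle \bar\psi, f_k \rangle| \lesssim t^{-1/2}. \]
\end{lem}

The second concerns the standardized errors $Z_k = t^{1/2} (\hat\theta_k - \langle \bar\psi, f_k \rangle)$.

\begin{lem}
\label{lem:noise}
Under Condition~\ref{cond:main}, $\prob(\event_n) \to 1$, where
\[ \event_n = \Bigl\{ \sum_{k \leq K} Z_k^2 \leq K (\log t)^{3/4} \text{ for all } K \leq T \Bigr\}. \]
\end{lem}

The rest is deterministic. Work on $\event_n$. For $K \leq T$ and $\psi \in \S_K$, put
\[ h = \psi - \psi_m^\perp \in \S_{K \vee m} \quad \text{and} \quad L(\psi) = \omega t \{ R_n(\psi) - R_n(\psi_m^\perp) \}. \]
Expanding the square,
\[ R_n(\psi) - R_n(\psi_m^\perp) = \|h\|^2 - 2 \langle h, \hat\psi - \bar\psi \rangle - 2 \langle h, \bar\psi - \psi_m^\perp \rangle. \]
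The first inner product involves only the first $K \vee m$ coordinates. Applying Cauchy--Schwarz and $2xy \leq x^2/4 + 4y^2$ to each inner product gives
\[ \bigl| L(\psi) - \omega t \|h\|^2 \bigr| \leq \tfrac12 \omega t \|h\|^2 + 4\omega \sum_{k \leq K \vee m} Z_k^2 + 4 \omega t \|\bar\psi - \psi_m^\perp\|^2. \]
By \eqref{eq:scales}, $4\omega (\log t)^{3/4} \leq \frac{\beta}{3} \log m$ for large $n$, whatever $\beta$ and $\omega$ are. So the middle term is at most $\frac\beta3 (K \vee m) \log m \leq \frac\beta3 (K \log K + m \log m)$. The last term is $O(t\eps^2)$ by Lemma~\ref{lem:bias} and Condition~\ref{cond:main}.1. Hence
\begin{equation}
\label{eq:key}
\bigl| L(\psi) - \omega t \|h\|^2 \bigr| \leq G + C_1 t \eps^2, \quad \text{where} \quad G = \tfrac12 \omega t \|h\|^2 + \tfrac\beta3 K \log K.
\end{equation}

Replacing $\omega t R_n$ by $L$ in \eqref{eq:gibbs} does not change the posterior, so
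\[ \int e^{G} \, d\Pi_n = \frac{N_n}{D_n} = \frac{\sum_{K \leq T} \int e^{G - \beta K \log K - L} \, d\tilde\Pi_K}{\sum_{K \leq T} \int e^{-\beta K \log K - L} \, d\tilde\Pi_K}. \]
By \eqref{eq:key}, the exponent in the numerator is at most $C_1 t\eps^2 - \frac\beta3 K \log K$. Therefore
\[ N_n \leq e^{C_1 t \eps^2} \sum_{K \geq 1} K^{-\beta K/3} \lesssim e^{C_1 t \eps^2}. \]
In the denominator, keep only $K=m$ and $\|h\| \leq m^{-\alpha}$. There $L \lesssim t\eps^2$, by \eqref{eq:key} and \eqref{eq:scales}, so Condition~\ref{cond:main}.2 gives
\[ D_n \geq e^{-(\beta + A) m \log m - C_2 t \eps^2}. \]
Using \eqref{eq:scales} once more, $\int e^G \, d\Pi_n \leq e^{C_3 t \eps^2}$ on $\event_n$.

Now $\|\psi_m^\perp - \psi^\star\| \lesssim \eps$ and $m \log m \gtrsim t \eps^2$. So, for a large enough constant $M$, each of the inequalities $\|\psi - \psi^\star\| > M\eps$ and $K > Mm$ forces $G > (C_3+1) t \eps^2$. By Markov's inequality under $\Pi_n$,
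\[ \E \, \Pi_n( \|\psi - \psi^\star\| > M \eps \text{ or } K > M m ) \leq e^{-t\eps^2} + \prob(\event_n^c) \to 0. \]
This proves Theorem~\ref{thm:main}. \qed

\section{Proofs of the lemmas}
\label{S:lemmas}

\subsection{Proof of Lemma~\ref{lem:bias}}

{\em Under part 3(a).} Take $\bar\psi = \psi^\star$, and let $\nu$ be the signed measure $\Delta^{-1} \prob(Y \in \cdot) - \Psi$ on $D$. Writing $f_k(x) = f_k(a) + \int_a^x f_k'(y) \, dy$ and using \eqref{eq:smalltime},
\[ \E\hat\theta_k - \theta_k^\star = \int_D f_k \, d\nu = f_k(a) \, \nu(D) + \int_D f_k'(y) \, \nu([y,b]) \, dy = O(k \Delta). \]
This is $O(t^{-1/2})$, because $k \leq T$ and $\Delta \lesssim t^{-3/2}$. Only this case is needed to recover the original theorem.

\medskip

\noindent {\em Under part 3(b).} Fix $\delta > 0$ such that $D$ is at distance more than $3\delta$ from the origin and $\psi^\star$ is bounded on $[a - 2\delta, b + 2\delta]$. By the L\'evy--It\^o decomposition, $Y = S + J$ with $S$ and $J$ independent, where $J$ is the sum of the jumps of absolute size greater than $\delta$. The number of these jumps is Poisson with mean $\lambda\Delta$, where $\lambda = \Psi(|x| > \delta) < \infty$. For some constant $\mu$ and all real $s$ \citep[Theorem~25.17]{sato2013},
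\[ \log \E e^{sS} = \Delta \Bigl\{ \mu s + \tfrac12 \sigma^2 s^2 + \int_{|x| \leq \delta} (e^{sx} - 1 - sx) \, \Psi(dx) \Bigr\}. \]
Differentiating at $s=0$ gives $\E S^2 \lesssim \Delta$. The integrand is at most $(x/\delta)^2 e^{\delta |s|}$, so $\log \E e^{sS} \leq C \Delta e^{\delta|s|}$. Markov's inequality with $s = \pm\delta^{-1} \log(1/\Delta)$ then gives $\prob(|S| > 2\delta) \leq 2e^C \Delta^2$.

If there is no large jump, then $Y \in D$ requires $|S| > 2\delta$. Two or more large jumps also have probability $O(\Delta^2)$. The case of exactly one large jump remains, and since $e^{-\lambda\Delta} = 1 + O(\Delta)$, we get, uniformly in $k$,
\[ \E \hat\theta_k = \Delta^{-1} \E f_k(Y) = \E \int_{|y| > \delta} f_k(y + S) \, \psi^\star(y) \, dy + O(\Delta). \]
Let $g$ be the periodic extension of $\psi^\star$ from $[a,b)$. Uniformly in $k$ and $u \in \mathbb{R}$,
\[ \int_{|y| > \delta} f_k(y + u) \, \psi^\star(y) \, dy = \int_D f_k(x) \, g(x-u) \, dx + O(|u|). \]
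For $|u| > 2\delta$, this holds because both integrals are bounded. For $|u| \leq 2\delta$, the left side is $\int_D f_k(x) \psi^\star(x-u) \, dx$, and the bounded functions $\psi^\star(\cdot - u)$ and $g(\cdot - u)$ agree on $D$ outside a set of length at most $|u|$. With $\bar\psi(x) = \E g(x - S)$, it follows that
\begin{equation}
\label{eq:mean}
\E\hat\theta_k = \langle \bar\psi, f_k \rangle + O(\Delta^{1/2}), \quad \text{uniformly in $k$}.
\end{equation}
As $\Delta \lesssim t^{-1}$, this is the lemma's second bound.

For the first, put $\gamma = \min\{\alpha, 2\alpha/(2\alpha+1)\} \in (0,1)$. By Condition~\ref{cond:main}.1, the frequencies $\ell \in [2^j, 2^{j+1})$ contribute $O(4^{-j\gamma})$ to $\|g\|^2$. So Parseval's identity gives
\[ \|g(\cdot - u) - g\|^2 \lesssim \sum_{j \geq 0} 4^{-j\gamma} \min(1, 4^j u^2) \lesssim |u|^{2\gamma}. \]
By Jensen's inequality and the assumption on $\Delta$,
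\[ \|\bar\psi - \psi^\star\|^2 \lesssim \E |S|^{2\gamma} \lesssim \Delta^\gamma \lesssim t^{-2\alpha/(2\alpha+1)} \leq \eps^2, \]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Lemma~\ref{lem:bias} with $k=1$ shows that $\E\hat\theta_1 = O(1)$, that is, $\prob(Y \in D) \lesssim \Delta$. Fix $k \leq T$ and put $\xi_i = f_k(Y_i) - \E f_k(Y)$. Since $|f_k| \leq B 1_D$, both $\E \xi_1^2$ and $\E \xi_1^4$ are $O(\Delta)$. Hence
\[ \E \Bigl( \sum_{i=1}^n \xi_i \Bigr)^4 \leq n \, \E\xi_1^4 + 3 (n \, \E\xi_1^2)^2 \lesssim t^2. \]
By Lemma~\ref{lem:bias}, $Z_k = t^{-1/2} \sum_i \xi_i + O(1)$, so $\E Z_k^4 \lesssim 1$. The single random variable $V = \sum_{k \leq T} Z_k^4 / k$ therefore has $\E V \lesssim \log t$. For every $K \leq T$, Cauchy--Schwarz gives
\[ \Bigl( \sum_{k \leq K} Z_k^2 \Bigr)^2 \leq K \sum_{k \leq K} Z_k^4 \leq K^2 V. \]
Thus $\prob(\event_n^c) \leq \prob\{V > (\log t)^{3/2}\} \lesssim (\log t)^{-1/2}$. \qed

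\section{Why the implicit assumptions are needed}
\label{S:examples}

Take $D=[1,2]$ and $\Delta = n^{-3/5} = t^{-3/2}$. For small $\omega$, each example below satisfies the printed hypotheses recalled in Section~\ref{SS:setup}, with Besov differences taken within $D$. In each, a draw from the posterior misses $\psi^\star$ by more than $r_n$ times a positive power of $t$, with probability tending to one, so \eqref{eq:goal} fails. The first three have $\alpha=2$, so $r_n = (\log t)^{1/2} t^{-2/5}$.

Throughout, $X$ is a standard Brownian motion plus an independent compound Poisson process, and $\psi^\star$ is zero where not specified. Except in the second example, the prior coefficients are iid $\nm(0,1)$. Then, given $K$ and the data, $\theta_k = 0$ for $k > K$, and
\begin{equation}
\label{eq:conjugate}
\theta_k \sim \nm\Bigl( \frac{2\omega t \, \hat\theta_k}{2\omega t + 1}, \frac{1}{2\omega t + 1} \Bigr), \quad k \leq K.
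\end{equation}

\paragraph{A nonperiodic density.}
Let $\psi^\star(x) = x$ on $[\frac12, \frac52]$. Its sine coefficients have exact order $1/\ell$, so $\|\psi_K^\perp - \psi^\star\| \asymp K^{-1/2}$. Theorem~\ref{thm:main}, applied with smoothness $\frac12$, shows that the posterior concentrates on $K \leq t^{1/2}$. There $\|\psi - \psi^\star\| \gtrsim t^{-1/4}$.

\paragraph{A prior without uniformity.}
Let $\theta_1^\star = 2$ and $\theta_k^\star = k^{-5/2}$ for $k \geq 2$, and continue this positive function periodically to $[\frac12,\frac52]$. It has smoothness 2, as $\sum_k k^{-5} \min\{1, (kh)^6\} \lesssim h^4$. Let the prior coefficients be independent, with $\theta_k \sim \nm(e^k, 1)$. Since $\|\psi_K^\perp - \psi^\star\| \asymp K^{-2}$, the event $\|\psi - \psi^\star\| \leq t^{-1/3}$ requires $K \geq c t^{1/6}$ and $|\theta_K| \leq 1$. Its prior mass is thus at most $\exp(-e^{c t^{1/6}})$. Because $|\hat\theta_k| \leq B/\Delta$, we have $R_n \geq -\|\hat\psi\|^2 \geq -Ct^4$ everywhere, and $R_n \leq Ct^{3/2}$ on the set $\{K=1, |\theta_1| \leq 1\}$, whose prior mass is bounded below. So the event has posterior mass at most $\exp(C't^5 - e^{c t^{1/6}}) \to 0$.

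\paragraph{A singularity just outside $D$.}
Let $\psi^\star(x) = (1-x)^{-1/2}$ on $(\frac12, 1)$, so that $\psi^\star = 0$ on $D$. A single jump in $(1 - \Delta^{1/2}, 1)$, with a Brownian increment in $(\Delta^{1/2}, 2\Delta^{1/2})$, puts $Y$ in $D$. Hence $\prob(Y \in D) \gtrsim \Delta^{5/4}$, and $t\hat\theta_1$ is binomial with mean $\gtrsim t^{5/8}$. By Chebyshev's inequality and \eqref{eq:conjugate}, $\|\psi - \psi^\star\| \geq |\theta_1| \gtrsim t^{-3/8}$ with probability tending to one.

\paragraph{A bounded density with $\alpha < \frac16$.}
On $D$, let $\psi^\star(x) = \sum_{j \geq 1} 2^{-j\alpha} \{1 + \cos(2\pi 2^j x)\}$, which is H\"older continuous of order $\alpha$. Choose $\ell = 2^j$ in $[\Delta^{-1/2}, 2\Delta^{-1/2})$ and put $k = 2\ell$, so that $\theta_k^\star \asymp t^{-3\alpha/4}$. The derivation of \eqref{eq:mean} used only boundedness near $D$, and here $S \sim \nm(0,\Delta)$. Therefore
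\[ \E\hat\theta_k = e^{-2\pi^2 \ell^2 \Delta} \, \theta_k^\star + O(\Delta^{1/2}), \]
while $\hat\theta_k$ has variance $O(t^{-1})$. By \eqref{eq:conjugate}, whether or not $K \geq k$, we have $\theta_k \leq \theta_k^\star/2$ with probability tending to one. Then $\|\psi - \psi^\star\| \gtrsim t^{-3\alpha/4}$, and $3\alpha/4 < \alpha/(2\alpha+1)$ precisely when $\alpha < \frac16$.

\end{document}
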